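# On the Limits of Exact Inference with an Infinitely Wide Neural Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the predictions of an infinitely wide Bayesian neural net be computed exactly, that is, to $p$ bits in time polynomial in $p$ and the size of the data? With Gaussian observation noise they can, because the kernel of the net obeys an explicit layer-by-layer recursion. For classification and other observation models, inference is routinely called intractable, on the grounds that no formula is known.

This paper proves a complete dichotomy. For a ReLU net of any fixed depth, exact inference is #P-hard for *every* bounded likelihood that is not Gaussian. For logistic and probit classification, the exponential time hypothesis also rules out reaching error $\epsilon$ in time $\mathrm{poly}(n)\,\epsilon^{-o(1)}$, so the polynomial cost of Monte Carlo in $1/\epsilon$ is unavoidable.

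The same methods settle two standard layers whose kernels have no known closed form. Max pooling over windows of $k$ entries has an exact algorithm with overhead $4^k$, and an overhead of $2^{\Omega(k)}$ is necessary under the same hypothesis. The kernel of a single softmax attention layer is #P-hard.

## 1 Introduction

What does an infinitely wide Bayesian classifier predict? At infinite width, a net with Gaussian weights is a Gaussian process (GP) [Neal, 1996, Lee et al., 2018, Matthews et al., 2018]. Its posterior therefore depends only on a kernel, a likelihood and the data, and one might hope to calculate the answer.

Arora et al. [2019] showed how far such calculations can go. Their key idea is that each infinitely wide layer acts on a covariance matrix through an explicit map. After normalizing by the homogeneity of ReLU, this map involves just one correlation at a time. A dynamic program then evaluates the kernel exactly, even for deep convolutional nets with average pooling, where Monte Carlo had been thought necessary.

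Exact computations of this kind come with two substitutions. Class labels are treated as real numbers under the squared loss, and max pooling and softmax are left out or replaced by linear operations. Without these substitutions no closed form is known [Rasmussen and Williams, 2006, Novak et al., 2020, Hron et al., 2020]. But an integral can lack a closed form and still be easy to evaluate. This leaves a basic question open:

> *Which likelihoods and layers allow exact computation at infinite width?*

**Our contributions.** We answer the question for all bounded likelihoods of a scalar output, and for max pooling and softmax attention. The kernel recursion is used in both directions.

Run backward, it produces a well-conditioned dataset whose prior covariance encodes a given graph. We show that any non-Gaussian likelihood then counts the perfect matchings of that graph (Theorem 3.1). The mechanism is that a non-Gaussian likelihood, once smoothed, has a zero in the complex plane. At that zero, all terms of an expansion vanish except those indexed by perfect matchings. The zero can be reached from real instances with only $O(n)$ bits of precision.

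Run forward, with orthant integrals in place of two-dimensional ones, the recursion gives an exact algorithm for nets with max pooling, including the pooling layers of AlexNet and VGG (Theorem 4.1). The complex zero shows that its exponential dependence on the window size is necessary (Theorem 4.2), and that softmax attention is hard (Theorem 4.3).

### 1.1 Notation

We write $\varphi_v$ for the density of $\mathcal N(0,v)$, $\xi$ for a standard Gaussian, and $[t^j]$ for a Taylor coefficient at zero. The hafnian $\operatorname{haf}(A)$ of a symmetric matrix is the sum, over perfect matchings of its indices, of the product of the matched entries.

Inputs are rational and have total bit length $\ell$. Computing a number *to $p$ bits* means computing it with additive error $2^{-p}$. An algorithm is *exact* if it does so in time $\mathrm{poly}(\ell,p)$.

The counting exponential time hypothesis (#ETH) says that, for some $c>0$, the solutions of a 3-CNF formula in $n$ variables cannot be counted in time $2^{cn}$. We call a problem with size parameter $n$:

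- **hard** if it is #P-hard under polynomial-time Turing reductions, with $p$ in unary, and under #ETH there is $c>0$ such that it has no algorithm with running time $2^{cn}\mathrm{poly}(\ell,p)$;
- **strongly hard** if the same holds with running time $2^{c(n+p)}\mathrm{poly}(\ell)$.

With $\epsilon=2^{-p}$, strong hardness excludes time $\mathrm{poly}(\ell)\,\epsilon^{-c}$. Our reductions are deterministic, so the lower bounds extend to randomized algorithms under the randomized exponential time hypothesis.

## 2 Related Work

The ReLU kernel formula is due to Cho and Saul [2009]. Yang [2019, 2020] expressed the GP kernel and the neural tangent kernel (NTK) of general architectures as Gaussian integrals. The Neural Tangents library [Novak et al., 2020] evaluates those with closed forms and leaves max pooling and softmax to Monte Carlo. Han et al. [2022] handled general scalar activations. Hron et al. [2020] derived the attention kernel, and obtained a closed form under the standard scaling by replacing softmax with the identity. For classification, one uses approximate inference [Rasmussen and Williams, 2006] or posterior sampling [Adlam et al., 2020].

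Few lower bounds are available. Backurs et al. [2017] proved conditional quadratic bounds for kernel methods. The closest result we know is the #P-hardness of counting linear extensions [Brightwell and Winkler, 1991]. The order cone of an $n$-element poset has Gaussian measure equal to this count divided by $n!$. Hence Gaussian orthant probabilities are #P-hard, and so are linear probit and logistic models with very large inputs. We do not claim these consequences as new. That argument uses $\Theta(n\log n)$ bits, degenerate covariances, and a likelihood that approaches a step. To our knowledge, neither a classification of likelihoods nor a lower bound polynomial in $1/\epsilon$ was known.

Several of our tools are borrowed. We reduce from the permanent [Valiant, 1979], in the form given by Dell et al. [2014]. Interpolation is standard in counting dichotomies [Cai and Chen, 2017], and continuation by Taylor series is central to Barvinok [2016]. Characterizing Gaussians by the absence of complex zeros is the argument behind the theorem of Hudson [1974], and such zeros measure non-Gaussianity in quantum optics [Chabaud et al., 2020]. The splitting of a multiple zero under the heat flow is classical.

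Our algorithm uses the recurrence of Schläfli and Plackett [1954] for orthant probabilities. Koyama and Takemura [2013] developed a variant of it into a system of $2^m$ differential equations in dimension $m$. We supply a bit-complexity bound and control the error through a deep net.

## 3 Bayesian Inference at Infinite Width

Consider a fully-connected ReLU net with $L$ hidden layers, no biases, and the scaling of Arora et al. [2019]. At infinite width its output $f$ is a centered GP with covariance

$$
\Sigma^{(L)}(x,x')=\|x\|\|x'\|\,\kappa^{\circ L}\!\left(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\right),\qquad
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}. \tag{1}
$$

The case $L=0$ is a Bayesian generalized linear model, or equivalently a GP with an arbitrary covariance matrix.

Let $\psi_y(f)$ be the likelihood of label $y$ given output $f$. We assume that it is measurable, bounded and not almost everywhere zero, and we scale it to take values in $[0,1]$. We call it *Gaussian* if it equals $\exp(\alpha_y+\beta_yf-\lambda_yf^2/2)$ almost everywhere. This includes constants.

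For data $(x_i,y_i)_{i\le n}$, whose dimension is part of the input, the marginal likelihood is

$$
Z_n=\mathbb E\prod_{i=1}^n\psi_{y_i}(f(x_i)).
$$

The posterior predictive value of the last label given the others is $Z_n/Z_{n-1}$.

**Theorem 3.1 (Dichotomy for likelihoods).** *Fix a depth $L\ge0$ and a likelihood.*

1. *If every $\psi_y$ is Gaussian, with coefficients computable in polynomial time, then $Z_n$ has an exact algorithm.*
2. *If some $\psi_y$ is not Gaussian, then computing $Z_n$ is hard.*
3. *It is strongly hard for every such likelihood when $L=0$, and for the logistic and probit likelihoods at every depth.*

*Parts 2 and 3 also hold for the posterior predictive value.*

Part 1 is the familiar conjugate case. Part 2 covers, among others, Bernoulli, Poisson, Laplace, Student-$t$, ordinal and censored observations. It needs no smoothness or computability assumption.

The hardness does not come from ill-conditioning. For $L\ge1$, the hard inputs have norms $\Theta(1)$, and their matrix of cosines has spectrum in $[1/2,3/2]$, up to rounding.

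Averaging $O(\epsilon^{-2})$ draws from the prior estimates $Z_n$ to error $\epsilon$. Part 3 says that no algorithm can bring this exponent arbitrarily close to zero. Since $Z_n\le1$, the lower bounds apply to relative error as well.

**The identity behind the proof.** Fix a non-Gaussian $\psi=\psi_y$. Its smoothing $\Psi_s(b)=\mathbb E\,\psi(b+\sqrt s\,\xi)$ extends to an entire function of $b$. Lemma A.2 provides a rational $s\in(1,2)$ for which $\Psi=\Psi_s$ has a simple complex zero $b_0$.

Call an $n\times n$ matrix $A$ *admissible* if it is symmetric, has zero diagonal and entries in $\{-1,0,1\}$, and has at most three nonzero entries per row. Define

$$
F_A(b,t)=\mathbb E\prod_{i=1}^n\psi(g_i+b),\qquad g\sim\mathcal N(0,sI+tA). \tag{2}
$$

This function also extends holomorphically (Lemma A.3).

**Lemma 3.2.** *For even $n$, we have $[t^{n/2}]F_A(b_0,t)=\operatorname{haf}(A)\,\Psi'(b_0)^n$.*

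*Proof.* On the density of $\mathcal N(\mu,sI+tA)$, the operator $\partial_t$ acts as $\sum_{i<j}A_{ij}\partial_{\mu_i}\partial_{\mu_j}$. The coordinates are independent at $t=0$, so

$$
[t^{n/2}]F_A(b,t)=\frac1{(n/2)!}\Big(\sum_{i<j}A_{ij}\partial_{\mu_i}\partial_{\mu_j}\Big)^{n/2}\prod_{i=1}^n\Psi(\mu_i)\,\Big|_{\mu=b\mathbf 1}.
$$

Both sides are entire in $b$. At $b=b_0$, a term vanishes unless every factor is differentiated. There are $n$ factors and $n$ derivatives, so each factor is differentiated exactly once. The surviving terms are the perfect matchings, each appearing in $(n/2)!$ orders. ∎

A real dataset gives a prior with mean zero, whereas Lemma 3.2 needs a complex mean. Appendix A moves from real means to $b_0$. Appendix B simulates real means by datasets for the net and completes the proof of Theorem 3.1.

## 4 Max Pooling and Attention

We now ask when the kernel itself can be computed.

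**Kernel formula with max pooling.** Take two images, and let $u,u'$ range over the positions of both. Each layer is a convolution with $q\times q$ filters, then ReLU, then max pooling. Strides are allowed, and a dense layer is a convolution whose filter covers its input.

Write $u+a$ for the position that $u$ reads at filter offset $a$, and set

$$
[\mathcal LM]_{uu'}=q^{-2}\sum_aM_{u+a,u'+a},
$$

where terms outside the image are zero. Each pooled position $u$ has a window $I(u)$ of at most $k$ positions. Filter sizes and windows may vary between layers.

Start from $K^{(0)}_{uu'}=\langle x_u,x_{u'}\rangle$ and $T^{(0)}=0$. For $h=1,\dots,L$:

1. Set $S^{(h)}=\mathcal LK^{(h-1)}$ and $\Theta^{(h)}=S^{(h)}+\mathcal LT^{(h-1)}$.
2. Let $g\sim\mathcal N(0,S^{(h)})$, and let $M_u$ be the largest entry of the list $(0,(g_i)_{i\in I(u)})$. The first entry attaining it *wins* $u$.
3. Set

$$
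K^{(h)}_{uu'}=2\,\mathbb E[M_uM_{u'}],\qquad
T^{(h)}_{uu'}=2\sum_{i\in I(u),\,j\in I(u')}\mathbb P[i\text{ wins }u,\ j\text{ wins }u']\,\Theta^{(h)}_{ij}.
$$

The GP kernel is the average of $K^{(L)}_{uu'}$ with $u$ in the first image and $u'$ in the second. The average is over matching positions for a dense readout, and over all pairs for global average pooling. The NTK is the same average of $K^{(L)}+T^{(L)}$.

These are the formulas given by the general rules of Yang [2019, 2020], and we take them as definitions. For $k=1$ they are the recursion of Arora et al. [2019] with all layers trained, up to normalization.

**Theorem 4.1 (Exact computation with max pooling).** *Suppose each layer has at most $N$ positions, and each input pixel has bit length at most $\ell_0$. The GP kernel can be computed to $p$ bits in time*

$$
N^2\,4^k\,\mathrm{poly}(L,k,q,\ell_0,\log N,p).
$$

*The same holds for the NTK with an extra factor $\mathrm{poly}(\log(1/\gamma))$. Here $\gamma\le1/2$ is a given lower bound on the nonzero standard deviations of differences between entries of a list in step 2.*

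Thus $2\times2$ and $3\times3$ max pooling have the same quadratic dependence on the number of pixels as average pooling, up to logarithmic factors. Large windows behave differently.

**Theorem 4.2 (Hardness of large windows).** *For one hidden layer with $1\times1$ filters and global max pooling, both kernels are strongly hard, with size parameter $k$. The number of input channels is part of the input.*

Under #ETH, the cost of exact max pooling is therefore $2^{\Theta(k)}$, up to polynomial factors.

**Attention.** For token sequences $x,x'$, Hron et al. [2020] showed that an attention layer with infinitely many heads and the usual $d^{-1/2}$ scaling has GP kernel

$$
K^{\rm att}_{aa'}(x,x')=\sum_{i,j}\langle x_i,x'_j\rangle\,
\mathbb E\big[\mathrm{softmax}(G_{a\cdot}(x))_i\ \mathrm{softmax}(G_{a'\cdot}(x'))_j\big]. \tag{3}
$$

Here $G$ is a centered Gaussian process with $\mathbb E[G_{ai}(x)G_{a'j}(x')]=\langle x_a,x'_{a'}\rangle\langle x_i,x'_j\rangle$, and scale factors are absorbed into the tokens.

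**Theorem 4.3 (Hardness of softmax attention).** *Computing one entry of (3) is strongly hard, with the number of tokens as size parameter. This holds even for tokens of norm $O(1)$.*

The logits in these instances have bounded variance, so the proof does not use softmax to imitate a hard maximum. Theorems 4.2 and 4.3 are proved in Appendix C, and Theorem 4.1 in Appendix D.

## 5 Conclusion

Unless #P can be computed in polynomial time, Gaussian likelihoods are the only bounded ones that allow exact inference with an infinitely wide ReLU net. Global max pooling and softmax attention are hard for the same reason, while small max-pooling windows fit within the dynamic program.

Our lower bounds concern worst-case inputs of growing dimension, and they leave room for sampling at moderate accuracy. We have not determined the best exponent of $1/\epsilon$, or whether strong hardness holds at positive depth for every non-Gaussian likelihood.

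## References

- B. Adlam, J. Lee, L. Xiao, J. Pennington, J. Snoek. Exploring the uncertainty properties of neural networks' implicit priors in the infinite-width limit. arXiv:2010.07355, 2020.
- S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.
- A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*, 2017.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- G. Brightwell, P. Winkler. Counting linear extensions. *Order*, 8, 1991.
- J.-Y. Cai, X. Chen. *Complexity Dichotomies for Counting Problems*. Cambridge University Press, 2017.
- U. Chabaud, D. Markham, F. Grosshans. Stellar representation of non-Gaussian quantum states. *Physical Review Letters*, 124, 2020.
- Y. Cho, L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
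- H. Dell, T. Husfeldt, D. Marx, N. Taslaman, M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10, 2014. arXiv:1206.1775.
- I. Han, A. Zandieh, J. Lee, R. Novak, L. Xiao, A. Karbasi. Fast neural kernel embeddings for general activations. *NeurIPS*, 2022.
- J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.
- R. L. Hudson. When is the Wigner quasi-probability density non-negative? *Reports on Mathematical Physics*, 6, 1974.
- T. Koyama, A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. arXiv:1211.6822, 2013.
- J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- A. Matthews, M. Rowland, J. Hron, R. Turner, Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.
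- R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- R. Novak, L. Xiao, J. Hron, J. Lee, A. Alemi, J. Sohl-Dickstein, S. Schoenholz. Neural Tangents: Fast and easy infinite neural networks in Python. *ICLR*, 2020.
- R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.
- C. E. Rasmussen, C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8, 1979.
- G. Yang. Tensor Programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478, 2019.
- G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

## A From Gaussian Integrals to the Hafnian

In Appendices A–C, constants may depend on $\psi$ and $L$.

Our reductions prescribe covariance matrices whose inverses have bounded norm. Rational inputs realize them to any polynomial number of bits. The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is $O(\|\Sigma^{-1}\|\|\Sigma-\Sigma'\|_F)$, and the quantities we extract are expectations of functions with values in $[0,1]$. This rounding error can therefore be made smaller than every tolerance below, and we omit it.

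**Fact A.1.** *Counting the solutions of a 3-CNF formula with $m$ clauses reduces in polynomial time to the hafnian of an admissible matrix of even order $n=O(m)$. Under #ETH, there is $c>0$ such that this hafnian cannot be computed in time $2^{cn}$.*

*Proof.* Dell et al. [2014, proof of Theorem 1.3(i)] reduce the count to the permanent of a $\{-1,0,1\}$ matrix with $O(m)$ nonzero entries. Their Theorem 1.1 shows that #ETH is equivalent to its version with $m$ in the exponent.

This permanent is the hafnian of a weighted bipartite graph. Replace each vertex of degree $d>3$ by a unit-weight path $v_1w_1v_2\cdots w_{d-1}v_d$, and attach its $i$-th edge to $v_i$. A perfect matching must match exactly one $v_i$ outside the path, and each choice has one completion inside it. So the hafnian is unchanged. ∎

### A.1 Analytic properties

**Lemma A.2 (A simple zero).** *If $\psi$ is not Gaussian, then $\Psi_s$ has a simple complex zero for some rational $s\in(1,2)$.*

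*Proof.* The function $\Psi_1(b)=\int\psi(x)\varphi_1(x-b)\,dx$ is entire, is positive on $\mathbb R$, and satisfies $|\Psi_1(b)|\le e^{(\operatorname{Im}b)^2/2}$.

Suppose it has no zero. By Hadamard's factorization theorem, $\Psi_1=e^Q$ for a real polynomial $Q$ of degree at most two. Since $\Psi_1\le1$ on $\mathbb R$, there are two cases.

- If $\Psi_1$ is a constant $c$, the Fourier transform of $(\psi-c)\varphi_1$ vanishes. Then $\psi=c$ almost everywhere.
- Otherwise $Q$ is a strictly concave quadratic, so $\int\psi=\int\Psi_1<\infty$. The transform $\hat\psi(\omega)=e^{\omega^2/2}\hat\Psi_1(\omega)$ is the exponential of a quadratic with real leading coefficient. That coefficient is negative by the Riemann–Lebesgue lemma, so $\psi$ is Gaussian.

Both cases contradict the assumption. Hence $\Psi_1$ has a zero $b_*$, of some order $r\ge1$.

On the strip $|\operatorname{Im}w|\le1$ we have $|\Psi_1(b_*+w)|\le C|w|^r$. By dominated convergence, as $h\downarrow0$,

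$$
h^{-r}\Psi_{1+h^2}(b_*+hz)=h^{-r}\,\mathbb E\,\Psi_1\big(b_*+h(z+\xi)\big)\longrightarrow\frac{\Psi_1^{(r)}(b_*)}{r!}\,\mathbb E(z+\xi)^r,
$$

locally uniformly in $z$. Now $\mathbb E(z+\xi)^r=i^{-r}\mathrm{He}_r(iz)$, and the Hermite polynomial $\mathrm{He}_r$ has only simple zeros. By Hurwitz's theorem, $\Psi_{1+h^2}$ has a simple zero for every small $h>0$. Take $h$ rational. ∎

**Lemma A.3 (Growth).** *For admissible $A$, the function $F_A$ extends holomorphically to $b\in\mathbb C$ and $|t|<1/6$, where $|F_A(b,t)|\le2^ne^{n|b|^2}$.*

*Proof.* For $\operatorname{Re}\lambda>0$ and $\beta\in\mathbb C$, completing the square gives

$$
\int_{\mathbb R}|\varphi_\lambda(x-\beta)|\,dx=\Big(\frac{|\lambda|}{\operatorname{Re}\lambda}\Big)^{1/2}\exp\Big(\frac{(\operatorname{Im}\beta)^2}{2\operatorname{Re}\lambda}\Big). \tag{4}
$$

Define $F_A$ by integrating $\prod_i\psi(x_i)$ against the Gaussian density with mean $b\mathbf 1$ and covariance $sI+tA$. In a real orthonormal eigenbasis of $A$, this density is a product of factors $\varphi_{\lambda_j}(\cdot-\beta_j)$ with $\sum_j|\beta_j|^2=n|b|^2$.

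Since $\|A\|\le3$, we have $|\lambda_j-s|\le1/2$. Thus $\operatorname{Re}\lambda_j\ge1/2$ and $|\lambda_j|/\operatorname{Re}\lambda_j\le3$. The bound follows from (4), and holomorphy follows from locally dominated convergence. ∎

### A.2 Interpolation

Let $\eta_0=2^{-12}$. For rational $0<\eta\le\eta_0$ and an integer $D$, use the nodes $z_i=\eta(D+i)/(2D)$ for $i=1,\dots,D$. They lie in $[\eta/2,\eta]$.

**Lemma A.4 (Coefficients from real values).** *Let $B\ge0$ be an integer. The following can be done in polynomial time.*

1. *From the values at the nodes of a polynomial of degree less than $D$, with errors at most $2^B\eta^D$, compute its coefficients of order at most $D/2$ with error at most $2^{B-D}$.*
2. *Let $f$ be holomorphic on the unit disc with $|f|\le2^B$, and let $D=2J+B+p+2$. From its values at the nodes, with errors at most $\eta^D$, compute its Taylor coefficients $f_0,\dots,f_J$ to $p$ bits.*

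*Proof.* In the variable $z/\eta$, the nodes lie in $[0,1]$ and have spacing $1/(2D)$. The absolute values of the coefficients of all the Lagrange basis polynomials sum to at most

$$
\sum_{i=1}^D\frac{2^{D-1}(2D)^{D-1}}{(i-1)!\,(D-i)!}=\frac{8^{D-1}D^D}{D!}\le22^D.
$$

The error in coefficient $j\le D/2$ is therefore at most $22^D2^B\eta^{D-j}\le2^B(22\sqrt\eta)^D\le2^{B-D}$.

For part 2, Cauchy's estimate gives $|f_j|\le2^B$. At the nodes, $f$ is thus within $2^{B+1}\eta^D$ of its Taylor polynomial of degree $D-1$. Apply part 1 with $B+2$. ∎

For constant $\eta$, part 2 needs values to only $O(B+J+p)$ bits.

**Proposition A.5 (Criterion for strong hardness).** *Let $\psi$ be non-Gaussian, let $\Pi$ be a computational problem, and let $\eta>0$ be a constant. Suppose that for every admissible $A$ and rational $b,t\in(0,\eta]$, we can compute $F_A(b,t)$ to $p$ bits in polynomial time from $O(n+p)$-bit answers to instances of $\Pi$ of size $O(n+p)$. Then $\Pi$ is strongly hard.*

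*Proof.* We may assume that $\eta\le\eta_0$ is rational. For even $n$, put $c(b)=[t^{n/2}]F_A(b,t)$. Applying Lemma A.4 to $z\mapsto F_A(b,z/6)$ computes $c(b)$ to $p$ bits for $b\in(0,\eta]$.

By Lemma A.3 and Cauchy's estimate, $c$ is entire and $|c(b)|\le6^{n/2}2^ne^{n|b|^2}$. A second application of Lemma A.4 therefore computes its Taylor coefficients $c_j$.

Fix $R\ge|b_0|+1$. We have $|c_j|\le2^{O(n)}(2R)^{-j}$. Hence $O(n+p)$ coefficients, each known to $O(n+p)$ bits, evaluate $c$ to $p$ bits anywhere in $|b|\le R$.

The $1\times1$ zero matrix is admissible and has $F_A=\Psi$. So the same procedure evaluates $\Psi$ and $\Psi'$ on this disc. Newton's method, started at a fixed point with rational coordinates close enough to the simple zero $b_0$, gives $b_0$ and $\Psi'(b_0)$ to $p$ bits.

Finally, $c$ and $c'$ are bounded by $2^{O(n)}$ near $b_0$, and $|\Psi'(b_0)|^{-n}\le2^{O(n)}$. Taking $p=O(n)$ gives $c(b_0)/\Psi'(b_0)^n$ with error less than $1/2$. By Lemma 3.2, rounding it gives $\operatorname{haf}(A)$.

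We have composed a constant number of steps, each increasing the required precision linearly. The reduction thus makes $\mathrm{poly}(n)$ queries, each of size $O(n)$ and to $O(n)$ bits. Fact A.1 completes the proof. ∎

The next lemma replaces the mean $b$ by a small random shift.

**Lemma A.6 (Random shifts suffice).** *Let $\omega(\xi)$ be either $1+\xi$ or $\mathbf 1\{\xi>0\}$. Fix $t\in(0,\eta_0]$, and put*

$$
H(\tau)=\mathbb E[\omega(\xi)F_A(\tau\xi,t)].
$$

*For $|b|\le1$, we can compute $F_A(b,t)$ to $p$ bits in polynomial time from $O(n+p)$-bit values of $H$ at rational points $\tau=\Theta(n^{-1/2})$.*

*Proof.* Write $F_A(b,t)=\sum_jF_jb^j$, and let $\nu=2\lceil\sqrt n\rceil$. For $|z|<1$, Lemma A.3 gives $|F_A(z\xi/\nu,t)|\le2^ne^{\xi^2/4}$. Hence $H(z/\nu)$ is holomorphic on the unit disc and bounded by $2^{n+2}$.

Its $j$-th coefficient is $F_jm_j\nu^{-j}$, where $m_j=\mathbb E[\omega(\xi)\xi^j]$ is an explicit Gaussian moment. For both choices of $\omega$ and every $j$,

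$$
m_j\nu^{-j}\ge\mathbb P[\xi\ge\nu]\ge2^{-O(n)}.
$$

Lemma A.4 therefore recovers $F_j$ with a further loss of $O(n)$ bits. Since $|F_j|\le2^{O(n)}2^{-j}$, it suffices to sum $O(n+p)$ terms. ∎

## B Proof of Theorem 3.1

For part 1, evaluate the kernel matrix $\Sigma$ by (1). With $\Lambda=\operatorname{diag}(\lambda_{y_i})$ and $\beta=(\beta_{y_i})_i$,

$$
Z_n=\det(I+\Sigma\Lambda)^{-1/2}\exp\Big(\sum_i\alpha_{y_i}+\tfrac12\beta^\top(I+\Sigma\Lambda)^{-1}\Sigma\beta\Big).
$$

For the lower bounds, we use a single label with non-Gaussian likelihood $\psi$. Write $Z(\Sigma)=\mathbb E_{f\sim\mathcal N(0,\Sigma)}\prod_i\psi(f_i)$.

All covariances below are positive definite, so every $Z_i$ is positive. The $n$ predictive values $Z_i/Z_{i-1}$ lie in $[0,1]$ and have product $Z_n$. Knowing them to $p+O(\log n)$ bits gives $Z_n$ to $p$ bits. It therefore suffices to treat $Z$.

### B.1 Depth zero

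At depth zero, any positive definite covariance is realized by its Cholesky factor. Let $g$ be as in (2), independent of $\xi$, and put $f_i=g_i+\tau\xi$. The marginal likelihood of this vector is $\mathbb EF_A(\tau\xi,t)$. By Lemma A.6 and Proposition A.5, it remains to compute $\mathbb E[\xi F_A(\tau\xi,t)]$.

If $\psi$ is even almost everywhere, then $F_A$ is even in $b$ and this expectation is zero.

Otherwise, uniqueness of the Laplace transform and continuity give a rational $r>0$ with $a:=\mathbb E[\xi\psi(r\xi)]\ne0$. Add a coordinate

$$
f_0=r\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big),
$$

where $\xi'$ is a fresh standard Gaussian and $0\le\rho\le1/2$. Let $Y_\rho$ be the resulting marginal likelihood. Expand $\psi(r\,\cdot)$ and $F_A(\tau\,\cdot,t)$ in orthonormal Hermite polynomials. Both functions have Gaussian $L^2$ norm at most one, so Cauchy–Schwarz gives

$$
\big|Y_\rho-Y_0-\rho\,a\,\mathbb E[\xi F_A(\tau\xi,t)]\big|\le\rho^2.
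$$

With $\rho=2^{-p}$, two queries to $O(p)$ bits give $a\,\mathbb E[\xi F_A(\tau\xi,t)]$ with error $O(2^{-p})$. The same difference for two coordinates of variance $r^2$ and correlation $\rho$ gives $a^2$. The sign of $a$ is a fixed constant, so we can divide by $a$.

This proves strong hardness for $L=0$. Every queried covariance has order at most $n+1$, smallest eigenvalue $\Omega(1)$, and entries $O(1)$.

### B.2 Running the kernel recursion backward

Fix $L\ge1$, and put $r_L=\kappa^{\circ L}(0)\in(0,1)$.

**Lemma B.1 (Prescribing the kernel matrix).** *Let $\Sigma$ be symmetric with diagonal entries $\Theta(1)$. For $i\ne j$, set $E_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}-r_L$. If $\sum_{j\ne i}|E_{ij}|\le3^{-L}/2$ for every $i$, then $\Sigma$ is the depth-$L$ kernel matrix of inputs that can be computed to any precision in polynomial time.*

*Proof.* The derivative $\kappa'(\rho)=1-\arccos(\rho)/\pi$ lies in $[1/3,1]$ for $\rho\ge-1/2$, and $\kappa\ge0$. So $\kappa^{\circ L}$ has derivative in $[3^{-L},1]$ on $[-1/2,1/2]$.

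Solve $\kappa^{\circ L}(G_{ij})=r_L+E_{ij}$ by bisection, and set $G_{ii}=1$. Then $|G_{ij}|\le3^L|E_{ij}|$, so $G$ has spectrum in $[1/2,3/2]$. Factor $G$ as the Gram matrix of unit vectors, and multiply the $i$-th vector by $\sqrt{\Sigma_{ii}}$. Equation (1) gives the claim. ∎

### B.3 Every likelihood at every depth

Let $\Sigma_1$ be a covariance queried in Section B.1, and now let $n$ denote its order. We compute $Z(\Sigma_1)$ from depth-$L$ queries of the same size.

Let $\Sigma_0=(1-r_L)I+r_L\mathbf 1\mathbf 1^\top$. Both matrices have spectrum in $[c,n/c]$ for a rational constant $c\in(0,1)$. Put

$$
\delta=\frac{c^2}{4n},\qquad\Sigma(\zeta)=\Sigma_0+\zeta(\Sigma_1-\Sigma_0).
$$

On the complex disc with diameter $[-\delta,1+\delta]$, we have $\Sigma(\zeta)=P+iQ$ with $P\succeq(c/2)I$ and $\|Q\|\le n/c$. A real change of variables turns this matrix into $\operatorname{diag}(1+iq_j)$ with $|q_j|\le2n/c^2$. By (4), $Z(\Sigma(\zeta))$ is holomorphic on the disc and bounded by $\prod_j(1+q_j^2)^{1/4}\le2^B$, where $B=O(n\log(n+1))$.

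Let $a=1/(1+2\delta)$. The map

$$
\zeta(w)=\frac12+\Big(\frac12+\delta\Big)\frac{w-a}{1-aw}
$$

sends the unit disc onto this disc. It has $\zeta(0)=0$ and $\zeta(w_1)=1$, where $w_1=2a/(1+a^2)=1-\Omega(\delta^2)$. The Taylor coefficients of $Z(\Sigma(\zeta(w)))$ are at most $2^B$ in absolute value. Hence $\mathrm{poly}(n,p)$ of them determine its value $Z(\Sigma_1)$ at $w_1$ to $p$ bits.

Compute these coefficients by Lemma A.4 with $\eta=c'/n^2$. At the nodes, $0\le\zeta(w)\le2\eta$, so $\Sigma(\zeta(w))$ is entrywise within $2c'/(cn)$ of $\Sigma_0$. For a small enough constant $c'$, Lemma B.1 realizes each of these matrices.

The queries have $n$ data points and ask for $\mathrm{poly}(n,p)$ bits. Composing with Section B.1 proves part 2.

### B.4 Logistic and probit classification

Let $\psi$ be the logistic function or the Gaussian distribution function. Then $\Psi$ maps $\mathbb R$ onto $(0,1)$ and $\Psi'>0$ there. Both $\Psi$ and $\Psi'$ can be evaluated in polynomial time by the trapezoidal rule, since their integrands are analytic in a strip and have Gaussian decay. We verify the hypothesis of Proposition A.5.

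*Moments from extra data points.* Put $u=sr_L/(1-r_L)$. For $t\le3^{-L}/6$, Lemma B.1 realizes the covariance

$$
sI+t(A\oplus0_m)+u\mathbf 1\mathbf 1^\top
$$

on $n+m$ points. Conditioning on the common component shows that its marginal likelihood is

$$
\int_{\mathbb R}F_A(b,t)\Psi(b)^m\varphi_u(b)\,db=\int_0^1y^mh(y)\,dy,\qquad
h(\Psi(b))=\frac{F_A(b,t)\varphi_u(b)}{\Psi'(b)}. \tag{5}
$$

Here $h\ge0$ and $\int h\le1$. We extend $h$ by zero outside $(0,1)$. It suffices to recover $h(y_0)$ at $y_0=\Psi(b)$ from these moments.

The function $\Psi$ has a holomorphic inverse near $\Psi(0)$. By Lemma A.3, there are rational constants $\eta,R>0$ such that, for $b\in[0,\eta]$, the function $h$ is holomorphic on $|y-y_0|\le R$ and bounded there by $2^B$ with $B=O(n)$.

*Extrapolating local averages.* Let $D=B+p+C$ for a large constant $C$. Let $P(x)$ be the Taylor polynomial of $h(y_0+x)$ of degree $D-1$. Cauchy's estimate shows that $2^{B+1}(2|x|/R)^D$ bounds $|h(y_0+x)-P(x)|$ for $|x|\le R/2$, and bounds $|P(x)|$ for $|x|>R/2$.

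For $z\in[\eta_0/2,\eta_0]$, put $\tau=zR/(2\lceil\sqrt D\rceil)$. Using $\mathbb E|\xi|^D\le D^{D/2}$ and $\int h\le1$, we get

$$
\Big|\int h(y)\varphi_{\tau^2}(y-y_0)\,dy-\mathbb EP(\tau\xi)\Big|
\le2^{B+1}z^D+\tau^{-1}e^{-D/(2z^2)}\le2^{B+2}\eta_0^D.
$$

The expression $\mathbb EP(\tau\xi)$ is a polynomial in $z$ of degree less than $D$, with constant term $h(y_0)$. By Lemma A.4(1), it is enough to know the integral on the left to $O(D)$ bits at the nodes.

*Local averages from moments.* We have $\tau^{-2}=O(D)$ and $|y-y_0|\le1$. Truncating the exponential series approximates $\varphi_{\tau^2}(y-y_0)$ on $[0,1]$, to the required $O(D)$ bits, by a polynomial in $y$ of degree $O(D)$ with coefficients bounded by $2^{O(D)}$.

We therefore need (5) only for $m=O(n+p)$, and only to $O(n+p)$ bits. Proposition A.5 completes part 3. ∎

## C Proofs of Theorems 4.2 and 4.3

### C.1 Max pooling

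Take $\psi=\mathbf 1\{\,\cdot\ge0\}$. By symmetry of $g$, we have $F_A(b,t)=\mathbb P[\max_ig_i\le b]$.

Let $v_1,\dots,v_n$ have Gram matrix $sI+tA$, and let $e_0$ be a unit vector in a new coordinate. The image $x$ has the $k=n+1$ pixels $\tau e_0,v_1,\dots,v_n$. In the images $x^+$ and $x^-$, every pixel equals $e_0$ and $-e_0$, respectively.

The pooled outputs for the three images are

$$
M=\max(0,\tau\xi,g_1,\dots,g_n),\qquad\max(0,\xi),\qquad\max(0,-\xi).
$$

The pixel $\tau e_0$ wins with probability $H(\tau)=\mathbb E[\mathbf 1\{\xi>0\}F_A(\tau\xi,t)]$. Gaussian integration by parts gives

$$
K^{(1)}(x,x^+)-K^{(1)}(x,x^-)=2\,\mathbb E[\xi M]=2\tau H(\tau).
$$

Only this pixel has a nonzero inner product with $e_0$, and it can win only when $\xi>0$. Hence $T^{(1)}(x,x^+)=2\tau H(\tau)$ and $T^{(1)}(x,x^-)=0$. The corresponding difference of NTK values is $4\tau H(\tau)$.

Either kernel therefore computes $H$ at $\tau=\Theta(n^{-1/2})$ with a loss of $O(\log n)$ bits. Lemma A.6 and Proposition A.5 prove Theorem 4.2. ∎

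### C.2 Attention

We need a rational approximation of the exponential whose poles are integers.

**Lemma C.1.** *For $\lambda\in[1/16,1/8]$ and $D\ge3$, there are coefficients $c_m$ with $|c_m|\le2^{O(D)}$, computable from $\lambda$ in polynomial time, such that*

$$
\sup_{S\ge0}\Big|e^{-\lambda S}-\sum_{m=D+1}^{2D}c_m\frac m{m+S}\Big|\le(D+2)e^{-D/256}.
$$

*Proof.* All sums and products over $m$ run from $D+1$ to $2D$. Put $Q(z)=\prod_m(1+z/m)$ and $f(z)=e^{-\lambda z}Q(z)$. Since $\sum_m1/m\in[1/2,1]$, we can write

$$
f(z)=\prod_m(1+z/m)e^{-\theta z/m}\qquad\text{with }0<\theta\le1/4.
$$

If $|w|=r\le1$ and $x=\operatorname{Re}w$, then $|(1+w)e^{-\theta w}|^2=(1+2x+r^2)e^{-2\theta x}$. This is nondecreasing in $x$. So on each circle $|z|=R\le D$, the maximum of $|f|$ is $f(R)$, and $|f_j|\le f(R)R^{-j}$.

Let $P$ be the Taylor polynomial of $f$ of degree $J=\lfloor D/3\rfloor$. There are three ranges of $S$.

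- For $S\le D/16$, take $R=D/8$. Then $|f(S)-P(S)|\le e^{D/8}2^{-J}\le2e^{-D/10}$, and $Q(S)\ge1$.
- For $D/16\le S\le D$, take $R=S$. Then $|P(S)|/Q(S)\le(J+1)e^{-\lambda S}$.
- For $S\ge D$, take $R=D$. Then $|P(S)|\le(J+1)f(D)(S/D)^J$. The weighted AM–GM inequality gives $(m+S)/(m+D)\ge(S/D)^{1/3}$, so $Q(S)\ge Q(D)(S/D)^J$. Hence $|P(S)|/Q(S)\le(J+1)e^{-\lambda D}$.

In the last two ranges, $e^{-\lambda S}\le e^{-D/256}$. Thus $P/Q$ has the stated error everywhere.

Its partial fraction coefficients are $c_m=P(-m)/\prod_{m'\ne m}(1-m/m')$. The numerator is at most $(J+1)f(D)2^J=2^{O(D)}$ in absolute value. For $m=D+i$, the denominator is at least $(i-1)!(D-i)!/(2D)^{D-1}=2^{-O(D)}$ in absolute value. ∎

*Proof of Theorem 4.3.* Take $\psi(x)=\exp(-e^x/16)$, which is not Gaussian. With $S=\sum_ie^{g_i}$,

$$
F_A(b,t)=\mathbb Ee^{-\lambda S},\qquad\lambda=e^b/16.
$$

For $b\in(0,\eta_0]$, this $\lambda$ lies in $[1/16,1/8]$.

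Let $x$ consist of tokens $v_1,\dots,v_n\in\mathbb R^n$ with Gram matrix $(sI+tA)/\sqrt s$, followed by $m$ zero tokens. Let every token of $x'$ equal the vector $w$ defined by $\langle v_i,w\rangle=1/n$ for all $i$. All these tokens have norm $O(1)$.

Since $\|v_1\|^2=\sqrt s$, the logits of the first query of $x$ are distributed as $(g_1,\dots,g_n,0,\dots,0)$. The softmax weights for $x'$ sum to one. Equation (3) therefore gives

$$
1-nK^{\rm att}_{11}(x,x')=\mathbb E\frac m{m+S}.
$$

Lemma C.1 with $D=O(p)$ now computes $F_A(b,t)$ to $p$ bits from $O(p)$-bit kernel values on $n+O(p)$ tokens. Apply Proposition A.5. ∎

## D Proof of Theorem 4.1

### D.1 Orthant integrals

**Lemma D.1.** *Let $y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is an $m\times m$ rational positive definite matrix of bit length $\ell$. Then $\mathbb P[y>0]$ and $\mathbb E[y_ay_b\mathbf 1\{y>0\}]$ can be computed to $p$ bits in time $2^m\mathrm{poly}(\ell,p)$.*

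*Proof.* Put $\Lambda=\Sigma^{-1}$. For $U\subseteq\{1,\dots,m\}$, let $P_U(v)$ be the orthant probability of the centered Gaussian with precision matrix $\Lambda_U+zI$, where $z=e^v$. Then $P_\emptyset=1$ and $P_{\{i\}}=1/2$.

Plackett's identity states that the derivative of a centered orthant probability with respect to a correlation $\rho_{ij}$ is

$$
\frac1{2\pi\sqrt{1-\rho_{ij}^2}}\ \mathbb P[\,y_l>0\text{ for all }l\ne i,j\mid y_i=y_j=0\,].
$$

This conditioning deletes rows and columns $i,j$ from the precision matrix.

Let $d_U(z)=\det(\Lambda_U+zI)$, and let $C(z)$ be the $(i,j)$ cofactor of that matrix. Then $\rho_{ij}=C/\sqrt{d_{U\setminus i}d_{U\setminus j}}$. Jacobi's identity gives $1-\rho_{ij}^2=d_Ud_{U\setminus ij}/(d_{U\setminus i}d_{U\setminus j})$. Hence

$$
\frac{dP_U}{dv}=\sum_{\{i,j\}\subseteq U}a_{U,ij}(v)P_{U\setminus ij},\qquad
a_{U,ij}=\frac{zC'-\frac z2C\left(\frac{d'_{U\setminus i}}{d_{U\setminus i}}+\frac{d'_{U\setminus j}}{d_{U\setminus j}}\right)}{2\pi\sqrt{d_Ud_{U\setminus ij}}}. \tag{6}
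$$

On the strip $|\operatorname{Im}v|\le1$ we have $\operatorname{Re}z>0$, so $|z+\lambda|\ge\max(|z|,\lambda)$ for every $\lambda>0$. It follows that $|zd_W'/d_W|\le m$ for all $W$. It also follows that the denominator in (6) has modulus at least $2^{-\mathrm{poly}(\ell)}\max(1,|z|)^{|U|-1}$. The polynomial $C$ has degree at most $|U|-2$. Thus each $a_{U,ij}$ is holomorphic on the strip and bounded there by some $\Gamma=2^{\mathrm{poly}(\ell)}$.

We integrate (6) from $v=V$ down to $v=-V$. By the total variation bound in Appendix A, the value $P_U(V)$ is within $2^{\mathrm{poly}(\ell)}e^{-V}$ of $2^{-|U|}$. For the full index set, $P_U(-V)$ is equally close to $\mathbb P[y>0]$.

Replace each $a_{U,ij}$ by its Chebyshev interpolant of degree $\Delta$ on $[-V,V]$, with rounded coefficients. Analyticity in the strip gives interpolation error $O(V\Gamma(1+1/V)^{-\Delta})$. Starting from the values $2^{-|U|}$ at $V$, integrate the resulting polynomials exactly, in order of increasing $|U|$.

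The recursion has depth at most $m/2$. Degrees are at most $m(\Delta+1)$, bit lengths stay polynomial, and errors grow by at most $(4Vm^2(\Gamma+1))^m$. So $V,\Delta=\mathrm{poly}(\ell,p)$ suffice. There are $2^m$ subsets.

For the second moments, the unnormalized integral $\int_{y>0}e^{-y^\top\Lambda y/2}dy$ is now computable. Its derivative in the direction $e_ae_b^\top+e_be_a^\top$ is $-\int_{y>0}y_ay_be^{-y^\top\Lambda y/2}dy$. Its second derivative is at most $2^{\mathrm{poly}(\ell)}$ within distance $\lambda_{\min}(\Lambda)/2$ of $\Lambda$. A finite difference with step $2^{-\mathrm{poly}(\ell,p)}$ completes the proof. ∎

### D.2 The dynamic program

In this section, $\mathrm{poly}$ denotes a polynomial in the parameters of Theorem 4.1.

**One pair of windows.** List the at most $2k$ variables in $I(u)$ and $I(u')$, repeating any shared ones. Add independent Gaussian noise of variance $\delta'$ to each, so that their covariance is positive definite.

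The event that $i$ wins $u$ and $j$ wins $u'$ is an orthant in the variables

$$
g_i,\quad(g_i-g_l)_{l\in I(u)\setminus i},\quad g_j,\quad(g_j-g_l)_{l\in I(u')\setminus j}.
$$

These form an invertible linear image of the list. On this orthant $M_uM_{u'}=g_ig_j$, and the product is zero if the constant entry wins either window. Lemma D.1 thus evaluates every expectation in step 3 for the perturbed variables in time $4^k\mathrm{poly}$.

**Stability of the GP kernel.** The pooling map is not Lipschitz in the covariance entries near a tie, so we measure error in another metric. For positive semidefinite $K,K'$, let $d(K,K')$ be the infimum of $\max_u\|v_u-v'_u\|$ over families of vectors in a common Hilbert space with Gram matrices $K$ and $K'$. The triangle inequality holds because two realizations of one Gram matrix differ by an isometry.

The map $\mathcal L$ is 1-Lipschitz for $d$, since it is realized by $v_u\mapsto q^{-1}\bigoplus_av_{u+a}$.

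The pooling map $S^{(h)}\mapsto K^{(h)}$ is $\sqrt{2k}$-Lipschitz. Indeed, a pair of vector families defines jointly Gaussian vectors $g,g'$. The random variables $\sqrt2M_u$ and $\sqrt2M'_u$ realize the two outputs, and

$$
\mathbb E(M_u-M'_u)^2\le\sum_{i\in I(u)}\mathbb E(g_i-g'_i)^2.
$$

At each layer, compute the image of the current approximate covariance under the pooling map, as a symmetric matrix with entrywise error at most $\delta$. All entries are at most $2^{\mathrm{poly}}$, so noise of variance $\delta'=\delta^22^{-\mathrm{poly}}$ is small enough. Then add $N\delta I$.

The result exceeds the exact image by a positive semidefinite matrix with diagonal at most $2N\delta$. It is therefore positive semidefinite and within distance $\sqrt{2N\delta}$ of that image. By induction, the distance from the true kernel at every layer is at most

$$
\beta=L(2k)^{L/2}\sqrt{2N\delta}.
$$

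The entrywise error is at most $2^{\mathrm{poly}}\beta$. Taking $\delta=2^{-\mathrm{poly}}$ gives the GP kernel to $p$ bits.

**Stability of the NTK.** Choose $\delta$ so that $\beta<\gamma/4$. A difference of two entries in a list has computed standard deviation at most $2\beta$ if the entries are identically equal, and at least $\gamma-2\beta$ otherwise. We can thus detect exact ties. When computing winning probabilities, keep only the first member of each tied class.

Couple the true and perturbed variables with $L^2$ errors at most $2\beta$. A remaining comparison can change sign only if its true value is at most $\sqrt{\beta\gamma}$ in magnitude, or its error is at least that large. The Gaussian density bound and Markov's inequality give total probability at most $5\sqrt{\beta/\gamma}$. Each winning probability therefore has error $O(k^2\sqrt{\beta/\gamma})$.

The recursion for $T$ is linear in $\Theta$, with nonnegative weights summing to at most two. These errors thus grow by at most $2^{\mathrm{poly}}$ through the net. Taking $\log(1/\delta)$ polynomial in the stated parameters and $\log(1/\gamma)$ gives the NTK to $p$ bits.

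There are at most $N^2$ pairs of windows in each of the $L$ layers, which gives the claimed running time. ∎
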